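# Exact Quantum Memory in a Lossy Oscillator at Zero Temperature: A Sharp Threshold for the Control Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how fast a Markovian control must grow with the photon number $N$ for a single mode with photon loss to have more than one invariant density operator. If the control Hamiltonian and the engineered jump rate are $O(N^{1/2})$, there is at most one. For every $\theta>1/2$ and every $d$, we construct a control of size $O(N^\theta)$ for which, at zero temperature, the invariant density operators form the full state space of a $d$-level system. This set is globally exponentially stable, its elements have finite moments of all orders, and the stored state suffers no error at any time. The control is not given by polynomials, uses countably many reset channels, and is tuned to the loss rate. All moments of this system converge to limits independent of the initial state, although the limiting density operator depends on it. Finally, under a mild domain condition, thermal photons restore uniqueness for controls of any strength.

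## I. INTRODUCTION

A quantum state can be protected from its environment by measuring and correcting errors, or autonomously, by designing the Hamiltonian and the dissipation of the system. In the autonomous approach, the controlled system is a quantum dynamical semigroup. Its stationary memory is described by the set $\mathscr C_*$ of its invariant density operators.

For linear quantum systems, stability is usually expressed through first and second moments [2]. Lyapunov methods for the density operator itself were developed in the Schrödinger picture [3] and in the Heisenberg picture [4]. Emzir, Petersen and Woolley [1] argued that nonlinear coherent control needs more than moment convergence, and studied the stability of the convex set $\mathscr C_*$ in trace norm. Their nonlinear example is the two-photon driven oscillator, whose invariant set is the state space of a qubit; see also [5].

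That example leaves out single-photon loss, which is present in every cavity. On a truncated Fock space, loss forces uniqueness: the annihilation operator is nilpotent, so the support of every invariant state contains the vacuum. See [6], [7] for finite-dimensional criteria. Without truncation, invariant supports are characterized in [8]. Irreducibility is understood for bounded generators [9], Gaussian semigroups [10], and certain Fokker–Planck models [11]. These results do not decide whether a nonlinear control can preserve a qubit in the presence of loss.

Autonomous error correction, on the other hand, can make the decay slow. A code correcting $c$ errors, with recovery $R$ times faster than the noise, has logical error rate $O(R^{-c})$ [12]. Nonperturbative bounds, which also cover bosonic codes, are given in [13], and the residual decay of stabilized grid states is studied in [14]. None of these results gives a zero error rate under loss at finite energy and finite control parameters.

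We aim to decide whether the rate can be exactly zero, and at what cost. For a single mode, we prove the following.

1. At zero temperature, a control of size $N^\theta$, for any $\theta>1/2$, can store a $d$-level system exactly and forever in a globally exponentially stable invariant set with finite moments (Theorem 1). All moments then forget the initial state, so even the convergence of every moment does not imply a unique limit state.
2. No control of size $N^{1/2}$, the size of a linear drive, can produce even two invariant density operators (Theorem 2).
3. At positive temperature, no control of any size can do so, provided that the domain of the no-jump generator is dense in the energy norm (Theorem 3).

Several ingredients are borrowed. We use the grid encoding of [15] in the Zak representation [16]. The fact that moments cannot detect the relative phase of separated wave packets goes back to [17]. Hamiltonian compensation of the no-jump evolution is taken from [3], and reset operators like ours appear in [12], [13]. The construction of Section III, in which one frequency takes over from another, is inspired by the counterexamples of Pliś [18] and Meshkov [19] in unique continuation. The main new object is a code subspace that is exactly invariant under the annihilation operator and almost invariant under $N$.

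### A. Notation

Let $\mathscr H=L^2(\mathbb R)$, $a=(q+\partial_q)/\sqrt2$ and $N=a^\dagger a$. Inner products are linear in the second argument. We write $\mathscr D(\cdot)$ for a domain, $\|\cdot\|_1$ for the trace norm, $\operatorname{dist}$ for the trace-norm distance, and $P^\perp=1-P$.

For real $s$, the space $\mathscr H_s$ has norm $|u|_s=\|(N+1)^su\|$. The intersection $\mathscr H_\infty$ is the Schwartz space. An operator between two such scales of spaces has *order* $\mu$ if it is bounded from index $s+\mu$ to index $s$ for every real $s$. The Sobolev space $H^{2s}(\mathbb R^2)$ is given index $s$. Orders add under products and are preserved by adjoints.

Positive constants $c,C$ may change from line to line. The symbol $O(n^{-\infty})$ means $O(n^{-p})$ for every $p$.

## II. PRELIMINARIES

This section fixes the class of systems and a representation of the oscillator.

### A. Open Quantum System Dynamics with Photon Loss

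Let $G$ generate a contraction semigroup on $\mathscr H$. Let $\mathbb L_0,\mathbb L_1,\dots$ be finitely or countably many coupling operators satisfying
$$
2\operatorname{Re}\langle u,Gu\rangle+\sum_\ell\|\mathbb L_\ell u\|^2=0,\qquad u\in\mathscr D(G). \tag{1}
$$
The Heisenberg generator is the form $\mathcal L(X)=G^*X+XG+\sum_\ell\mathbb L_\ell^\dagger X\mathbb L_\ell$. The minimal semigroup [20] is $\rho_t=\mathcal S_t(\rho)=\sum_m\rho_t^{(m)}$, where
$$
\rho^{(0)}_t=e^{tG}\rho e^{tG^*},\qquad
\rho_t^{(m+1)}=\sum_\ell\int_0^te^{(t-s)G}\,\mathbb L_\ell\rho_s^{(m)}\mathbb L_\ell^\dagger\, e^{(t-s)G^*}ds. \tag{2}
$$
We speak of an *open quantum system* when $\mathcal S_t$ preserves the trace.

**Definition 1.** Let $\kappa>0$, $\omega\in\mathbb R$ and $0\le\theta<1$. A *lossy oscillator with control of strength $\theta$* is an open quantum system with $\mathbb L_0=\sqrt\kappa\,a$, $\mathscr D(G)=\mathscr D(N)$, and
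$$
G=-(\kappa/2+i\omega)N+B,\qquad \|Bu\|\le C|u|_\theta .
$$

In terms of a control Hamiltonian $\mathbb H$, we have $B=-i\mathbb H-\frac12\sum_{\ell\ge1}\mathbb L_\ell^\dagger\mathbb L_\ell$.

We use two standard facts. First, by [8, Theorems II.1 and III.1], the support $\mathscr M$ of an invariant density operator of an open quantum system satisfies
$$
e^{tG}\mathscr M\subseteq\mathscr M,\qquad \mathbb L_\ell(\mathscr M\cap\mathscr D(G))\subseteq\mathscr M\qquad\text{for all }t\geq 0\text{ and all }\ell. \tag{3}
$$
Second, if there are two invariant density operators, then there are two with orthogonal supports. Indeed, a positive trace-preserving map that fixes a self-adjoint trace-class operator also fixes its positive and negative parts, by uniqueness of the Jordan decomposition.

### B. A Planar Representation of the Oscillator

Fix $d\ge2$ and let $\Omega=\{(x,y):|x|<1/2,\ |y|<\pi/d\}$. For $0\le j<d$ and $f\in L^2(\Omega)$, define
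$$
(W_jf)(x+p)=\sqrt{\tfrac d{2\pi}}\;e^{-x^2/2}\int f(x,y)e^{ipy}\,dy,\qquad |x|<\tfrac12,\quad p\in j+d\mathbb Z,
$$
and let $W_jf$ vanish elsewhere. On the plane, put $D=(\partial_x+i\partial_y)/\sqrt2$ and $\Lambda=D^*D=-\Delta/2$.

**Lemma 1.** For $f,g\in C_c^\infty(\Omega)$,
$$
\langle W_jf,W_{j'}g\rangle=\delta_{jj'}\int_\Omega\bar fg\,e^{-x^2},\qquad aW_jf=W_jDf,\qquad a^\dagger W_jf=W_j(D^*+\sqrt2x)f. \tag{4}
$$
For every $\chi\in C_c^\infty(\Omega)$, the map $f\mapsto W_j(\chi f)$ has order $0$.

*Proof.* Different values of $j$ give disjoint supports, so the first identity is Parseval's formula. The other two follow by integration by parts in $y$.

These identities give boundedness $H^m\to\mathscr H_{m/2}$ for integers $m\ge0$. If $f\in H^{-m}$, then $\chi f$ is a sum of words of length at most $m$ in $D$ and $D^*+\sqrt2x$, applied to $L^2$ functions of controlled norm supported in $\operatorname{supp}\chi$. This gives boundedness $H^{-m}\to\mathscr H_{-m/2}$. Interpolation gives the remaining indices. ∎

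**Remark 1.** By (4), no polynomial in $a,a^\dagger$ reads or changes the label $j$. For a disc in $\Omega$, the images of all functions supported in that disc therefore form a code subspace preserved by photon jumps. However, its projection is a sharp cutoff and does not preserve finite energy. To compensate the evolution between jumps by a regular Hamiltonian, we need a much smaller subspace.

## III. INVARIANT SUBSPACES OF THE ANNIHILATION OPERATOR

In this section, we construct that subspace. We first find functions on which $D$ acts as a weighted shift, and which are nearly supported in a disc. We then make their supports compact without losing invariance under $D$.

Fix $\gamma\in(1/2,1)$, and put
$$
\theta_0=1-\gamma/2,\qquad \nu=(1-\gamma)/(2\gamma).
$$
Fix an integer $b\ge4/\nu$, and $r>0$ such that the closed disc $|z|\le3r$ lies in $\Omega$. Let $\xi\in\mathbb C$ be the Fourier variable for which $\widehat{Df}=\xi\hat f$, with the transform normalized to be unitary. Write $\xi=R^{1/\gamma}e^{i\phi}$.

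Choose a real $h\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}h(R-j)^2=1$. Choose a cutoff $\chi$ equal to $1$ on $|z|\le2r$ and supported in $|z|\le3r$. We take both in a Gevrey class, so that their derivatives of order $l$ are bounded by $e^{C(1+l^2)}$. Define
$$
m_t=\int|\xi|^{2t}e^{-R^2/\gamma}d^2\xi=\pi\gamma^{(t+1)/\gamma-1}\,\Gamma\!\left(\frac{t+1}\gamma\right),
$$
$$
\hat e_{n,\epsilon}(\xi)=m_n^{-1/2}\,\xi^ne^{-R^2/(2\gamma)}\sum_{j\ge2,\ j\equiv\epsilon\ (\mathrm{mod}\ 2)}h(R-j)e^{-ij^2\phi},\qquad\epsilon=0,1.
$$
With centers $z_l=(r/l,0)$, put $u_{k,n}(z)=\sum_\epsilon e_{n,\epsilon}(z-z_{2k+\epsilon})$ for $k,n\ge1$. Then
$$
Du_{k,n}=\lambda_nu_{k,n+1},\qquad\lambda_n=(m_{n+1}/m_n)^{1/2}. \tag{5}
$$
The sequence $\lambda_n$ increases, because $m_t$ is log-convex, and $\lambda_n^2\sim n^{1/\gamma}$. Choose $n_0\ge3$ such that $\lambda_n\ge\sqrt n$ for $n\ge n_0$. Let
$$
I=\{(k,n):k\ge1,\ n\ge\max(k^b,n_0)\}.
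$$
For $\alpha=(k,n)\in I$, write $n_\alpha=n$ and $E_\alpha=n^{1/\gamma}$. At most $n$ indices have $n_\alpha=n$.

**Lemma 2.** For all $k,n\ge1$ and integers $j\ge0$,
$$
\|u_{k,n}\|_{H^j}\le C_jn^j,\qquad \|u_{k,n}\|_{H^j(|z|>2r)}\le \exp\big(C(1+j^2)-c\log^2n\big). \tag{6}
$$
For each real $t$, uniformly in $\alpha,\beta\in I$,
$$
\langle u_\alpha,\Lambda^tu_\beta\rangle=\delta_{\alpha\beta}E_\alpha^t\big(1+O(1/n_\alpha)\big)+O\big((n_\alpha+n_\beta)^{-\infty}\big). \tag{7}
$$

*Proof.* Stirling's formula gives
$$
m_{n+t}/m_n=n^{t/\gamma}(1+O(1/n)). \tag{8}
$$
The first bound in (6) follows.

On the support of $\hat e_{n,\epsilon}$ we have $R\ge1$. Put $w=1+|R-\sqrt n|$, so that $w^{-1}\le R/\sqrt n\le w$. Each summand of $\hat e_{n,\epsilon}$ has the form
$$
c_n\,h(R-j)\exp\big(\psi(R)/\gamma+i(n-j^2)\phi\big),\qquad \psi(R)=n\log\frac R{\sqrt n}-\frac{R^2-n}2,
$$
where $c_n$ is bounded by Stirling's formula. On its support,
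$$
\psi\le-\tfrac12(R-\sqrt n)^2,\qquad |\psi^{(l)}|\le2\,l!\,w^2\quad(l\ge1),\qquad |n-j^2|/R\le3w^2 .
$$
A Cartesian derivative in $\xi$ is $R^{-2\nu}$ times a combination of $\partial_R$ and $R^{-1}\partial_\phi$ with trigonometric coefficients. Apply the product rule and absorb powers of $w$ into the Gaussian. For every derivative of order $l$, this gives
$$
|\partial^l\hat e_{n,\epsilon}|\le e^{C(1+l^2)}R^{-2\nu l}e^{-|R-\sqrt n|}. \tag{9}
$$
For $p,l\ge0$, comparison of $R$ with $\sqrt n$ also gives
$$
\int_{R\ge1}R^{p-2\nu l}e^{-|R-\sqrt n|}d^2\xi\le e^{C(1+p^2+l^2)}\,n^{C+p/2-\nu l}. \tag{10}
$$
A derivative falling on a power of $\xi$ or $|\xi|$ gains a factor $|\xi|^{-1}\le R^{-2\nu}$. Hence $l\ge2$ integrations by parts in the Fourier inversion formula yield
$$
\|u_{k,n}\|_{H^j(|z|>2r)}\le e^{C(1+j^2+l^2)}n^{C(1+j)-\nu l}.
$$
Take $l=\max(2,\lfloor c\log n\rfloor)$ with $c$ small, and apply Young's inequality to $j\log n$. This proves (6).

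For (7), consider first the terms with equal centers. The function $m_n|\xi|^{-2n}\sum_\epsilon|\hat e_{n,\epsilon}|^2$ is radial and independent of $n$. It vanishes for $R\le1$ and equals $e^{-R^2/\gamma}$ for $R\ge2$. Angular integration therefore gives zero unless $\alpha=\beta$. For large $n=n_\alpha$, the diagonal value is $(m_{n+t}+O(C^n))/m_n$, and (8) applies.

For terms with different centers, let $(k,n)$ be whichever of $\alpha,\beta$ has the larger $n$. The centers are separated by at least $ck^{-2}\ge cn^{-\nu/2}$. Integrating by parts $l$ times and using (9) and (10), we bound these terms by $C_{l,t}\,n^{C_t-\nu l/2}$. Since $l$ is arbitrary, (7) follows. ∎

We now make $I$ into a directed forest. The vertex $\alpha=(k,n)$ has two children,
$$
\alpha^+=(k,n+1),\qquad \alpha^\sharp=\big(n^2+k,\ (n^2+k)^b\big).
$$
Call the vertices $\alpha^\sharp$ *branch vertices*. Since $k\le n$, the map $\alpha\mapsto\alpha^\sharp$ is injective. No branch vertex has the form $\beta^+$ with $\beta\in I$, so each vertex has at most one parent. Moreover,
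$$
n_\alpha^2\le n_{\alpha^\sharp}\le n_\alpha^{3b}. \tag{11}
$$
Give the edge from $\alpha$ to $\alpha^+$ the weight $\lambda_{n_\alpha}$, and the edge to $\alpha^\sharp$ the weight
$$
\eta_\alpha=\exp\big(-(\log n_{\alpha^\sharp})^{3/2}\big).
$$
If $\beta$ descends from $\alpha$, let $p(\alpha,\beta)$ be the product of the weights on the connecting path, and $l(\alpha,\beta)$ its length.

**Lemma 3.** There are smooth functions $v_\alpha$, $\alpha\in I$, supported in $|z|\le3r$, such that
$$
Dv_\alpha=\lambda_{n_\alpha}v_{\alpha^+}+\eta_\alpha v_{\alpha^\sharp}, \tag{12}
$$
and $\|v_\alpha-u_\alpha\|_{H^m}=O(n_\alpha^{-\infty})$ for every $m$.

*Proof.* *Step 1: adding the branches.* For $\beta=(k,n)$ and $l<n$, put $D^{-l}u_\beta=u_{k,n-l}/(\lambda_{n-1}\cdots\lambda_{n-l})$. Define
$$
\tilde u_\alpha=u_\alpha+\sum_\beta p(\alpha,\beta)\,D^{-l(\alpha,\beta)}u_\beta ,
$$
where $\beta$ runs over the branch vertices that are strict descendants of $\alpha$.

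Consider one term, with $\beta=(k,n)$ and $l=l(\alpha,\beta)$, and let $\beta^-$ be the parent of $\beta$. The index $n$ increases along every edge, so $l\le n_{\beta^-}\le\sqrt n$. Hence $n-l\ge n/2\ge n_{\beta^-}$. The first $l-1$ weights on the path are at most $\lambda_{n_{\beta^-}}$, while every factor in the denominator is at least $\lambda_{n_{\beta^-}}\ge1$. The term is therefore $u_{k,n-l}$ times a number at most $\exp(-(\log n)^{3/2})$.

Distinct branch vertices have distinct values of $n$. By (6), the series converges in every $H^m$, and
$$
\|\tilde u_\alpha-u_\alpha\|_{H^m}=O(n_\alpha^{-\infty}),\qquad
\|\tilde u_\alpha\|_{H^j(|z|>2r)}\le\exp\big(C(1+j^2)-c\log^2n_\alpha\big). \tag{13}
$$
Apply (5) and split the sum according to the first edge of the path. This shows that the family $\tilde u_\alpha$ satisfies (12).

*Step 2: cutting off.* With $\Phi_\alpha=(D\chi)\tilde u_\alpha$, we have
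$$
D(\chi\tilde u_\alpha)=\lambda_{n_\alpha}\chi\tilde u_{\alpha^+}+\eta_\alpha\chi\tilde u_{\alpha^\sharp}+\Phi_\alpha,
$$
$$
\|\Phi_\alpha\|_{H^j}\le\exp\big(C(1+j^2)-c\log^2n_\alpha\big). \tag{14}
$$
We will set $v_\alpha=\chi\tilde u_\alpha+\Psi_\alpha$. By (13), it suffices to find functions $\Psi_\alpha$ supported in $|z|\le3r$, of size $O(n_\alpha^{-\infty})$ in every $H^m$, such that
$$
\Phi_\alpha+D\Psi_\alpha=\lambda_{n_\alpha}\Psi_{\alpha^+}+\eta_\alpha\Psi_{\alpha^\sharp}. \tag{15}
$$

*Step 3: moving each defect to infinity.* For a fixed $\alpha$, form an infinite path $\beta_1=\alpha^\sharp,\beta_2,\dots$ as follows. On reaching a branch vertex with $\log n=L$, take $\lceil L^{2/3}\rceil$ steps of type $+$, and then one step of type $\sharp$. Set
$$
\Psi^\alpha_{\beta_j}=\frac{D^{j-1}\Phi_\alpha}{p(\alpha,\beta_j)},\qquad j\ge1,
$$
and set $\Psi^\alpha_\beta=0$ off the path. Since each vertex has at most one parent, this family solves (15) with all defects except $\Phi_\alpha$ replaced by zero.

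Put $L_0=\log n_\alpha$, and let $L_1,L_2,\dots$ be the values of $\log n$ at the successive branch vertices of the path. By (11), $2L_{i-1}\le L_i\le6bL_{i-1}$. Suppose that $\beta_j$ lies at or after the $i$th branch vertex and before the next one. Then $\log n_{\beta_j}\le L_i+1$, and summing a geometric series gives $j\le CL_i^{2/3}$. There are three contributions to the size of $\Psi^\alpha_{\beta_j}$.

- By (14), the derivatives cost at most $C_m\exp(CL_i^{4/3})$ in $H^m$.
- Division by the weights of type $\sharp$ costs at most $\exp(CL_i^{3/2})$.
- All weights of type $+$ are at least $1$. If $i\ge2$, those following the previous branch vertex have product at least $\exp(L_{i-1}^{5/3}/2)$. If $i=1$, (14) supplies the factor $\exp(-cL_0^2)$ instead.

Since $5/3>3/2$, we obtain, uniformly in $\alpha$,
$$
\|\Psi^\alpha_{\beta_j}\|_{H^m}\le C_m\exp\big(CL_i^{3/2}-cL_{i-1}^{5/3}\big)\le C_m\exp\big(-c(\log n_{\beta_j})^{5/3}\big).
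$$
A vertex $\beta$ has at most $n_\beta$ ancestors. The finite sums $\Psi_\beta=\sum_\alpha\Psi_\beta^\alpha$ therefore have all the required properties. ∎

**Proposition 1.** For every $d\ge2$ and $\theta_0\in(1/2,3/4)$, there is a nonzero closed subspace $\mathscr M\subset\mathscr H$, with projection $P$ and a unitary identification $\mathscr M=\mathscr K\otimes\mathbb C^d$, such that:

1. $P$ has order $0$, and $[N,P]$ has order $\theta_0$.
2. $P\mathscr H_\infty=\mathscr K_\infty\otimes\mathbb C^d$ for a dense subspace $\mathscr K_\infty\subset\mathscr K$. On this space $a=A\otimes1$, for an operator $A:\mathscr K_\infty\to\mathscr K_\infty$.

*Proof.* Take $\gamma=2-2\theta_0$. Delete from $I$ the vertices with $n_\alpha<n_1$, which preserves (12). By (7) and Lemma 3, for large $n_1$ the Gram matrix of the remaining $v_\alpha$ is within $1/2$ of the identity in norm.

Let $E$ be the diagonal operator with entries $E_\alpha$. Let $\mathscr X_s$ be the sequence space on $I$ with norm $\|E^s\cdot\|_{\ell^2}$, and let $T$ send the basis vector $\delta_\alpha$ to $v_\alpha$. We claim that $T$ has order $0$ and that $\Lambda T-TE$ has order $\theta_0$.

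By Lemma 3, we may replace $v_\alpha$ by $u_\alpha$ in proving this. Since $\hat u_\alpha$ vanishes for $|\xi|<1$, Sobolev norms can be computed with powers of $\Lambda$. Formula (7) gives the claim for $T$. In the Gram matrix of the vectors $\Lambda^s(\Lambda-E_\alpha)u_\alpha$, the leading terms in (7) cancel. What remains is a rapidly decreasing matrix plus a diagonal of size
$$
O(E_\alpha^{2s+2}/n_\alpha)=O(E_\alpha^{2s+2\theta_0}).
$$
This proves the claim.

Put $J_j=W_jT$. By Lemma 1, $J_j$ has order $0$. Also $J_j^*J_{j'}=\delta_{jj'}Q$, where $Q$ is independent of $j$ and boundedly invertible on $\mathscr X_0$. Since $D$ has order $1/2\le\theta_0$, the operator
$$
Y_j=NJ_j-J_jE=W_j\big(\Lambda T-TE+\sqrt2\,xDT\big)
$$
has order $\theta_0$. So does $[E,Q]=J_j^*Y_j-Y_j^*J_j$.

If $Q$ is invertible on $\mathscr X_s$, then for large $\lambda$ so is
$$
(E+\lambda)Q(E+\lambda)^{-1}=Q+[E,Q](E+\lambda)^{-1},
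$$
because $\theta_0<1$. Hence $Q$ is invertible on $\mathscr X_{s+1}$. Induction, duality and interpolation show that $Q^{-1}$ has order $0$.

The projection onto $\mathscr M=\bigoplus_jJ_j\mathscr X_0$ is $P=\sum_jJ_jQ^{-1}J_j^*$, and
$$
[N,P]=\sum_j\big(Y_jQ^{-1}J_j^*-J_jQ^{-1}[E,Q]Q^{-1}J_j^*-J_jQ^{-1}Y_j^*\big).
$$
This proves part 1.

Let $\mathscr K$ be $\mathscr X_0$ with inner product $\langle\cdot,Q\,\cdot\rangle$, and identify $f\otimes|j\rangle$ with $J_jf$. Put $\mathscr K_\infty=\bigcap_s\mathscr X_s$ and $A\delta_\alpha=\lambda_{n_\alpha}\delta_{\alpha^+}+\eta_\alpha\delta_{\alpha^\sharp}$. This operator has order $1/2$, because $\eta_\alpha=O(n_{\alpha^\sharp}^{-\infty})$. Part 2 now follows from (4) and (12). ∎

## IV. SIZE AND STABILITY OF THE SET OF INVARIANT DENSITY OPERATORS

In this section, we turn Proposition 1 into a stable memory, and then show that its exponent cannot be lowered to $1/2$. We use the stability notion of [1].

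**Definition 2.** The set $\mathscr C_*$ is *globally exponentially stable* if there are $C,c>0$ such that $\operatorname{dist}(\rho_t,\mathscr C_*)\le Ce^{-ct}\operatorname{dist}(\rho,\mathscr C_*)$ for all density operators $\rho$ and all $t\ge0$.

We can now state the main result.

**Theorem 1.** Let $\kappa>0$, $\omega\in\mathbb R$, $d\ge2$, $\theta\in(1/2,1)$ and $\zeta>0$. There is a lossy oscillator with these values of $\kappa,\omega$, and with countably many engineered couplings, for which both $\mathbb H$ and $\sum_{\ell\ge1}\mathbb L_\ell^\dagger\mathbb L_\ell$ have order $\theta$ and the following hold.

1. There is a subspace $\mathscr M=\mathscr K\otimes\mathbb C^d$ such that $\mathcal S_t=\mathcal S_t^0\otimes\mathrm{id}$ on operators supported in $\mathscr M$, for a trace-preserving semigroup $\mathcal S^0_t$.
2. For some density operator $\tau$ on $\mathscr K$,
$$
\mathscr C_*=\{\tau\otimes\sigma:\ \sigma\text{ a density operator on }\mathbb C^d\}.
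$$
This set is globally exponentially stable. More precisely, every trajectory has a limit $\rho_\infty\in\mathscr C_*$, and
$$
\|\rho_t-\rho_\infty\|_1\le6e^{-\zeta t/3}\operatorname{dist}(\rho,\mathscr C_*). \tag{16}
$$
3. For every $k$, we have $\operatorname{tr}(N^k\rho_t)\le C_k$ for all $\rho$ and all $t\ge1$. For every polynomial $X$ in $a,a^\dagger$, there is a number $\bar X$, independent of $\rho$, such that $|\operatorname{tr}(X\rho_t)-\bar X|\le C_Xe^{-\zeta t/6}$ for $t\ge1$.

*Proof.* *Step 1: the control.* Apply Proposition 1 with $\theta_0<\theta$. The operator $K=P^\perp NP=P^\perp[N,P]$ has order $\theta_0$. Our Lyapunov operator is
$$
V=1+PNP+P^\perp NP^\perp=N+1-K-K^*.
$$
By the Kato–Rellich theorem, $V$ is self-adjoint on $\mathscr D(N)$. It has compact resolvent, commutes with $P$, and satisfies $V\ge1$. For each $k$ and large $\lambda$, the map $V+\lambda:\mathscr H_{k+1}\to\mathscr H_k$ is an isomorphism. By induction, interpolation and duality, $\|V^su\|$ is equivalent to $|u|_s$ for every $s$.

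On $P\mathscr H_\infty$, the form of $V$ is $\|u\|^2+\|au\|^2$. Hence $V|_{\mathscr M}=V_0\otimes1$. Let $(f_m)_{m\geq 0}$ and $(g_m)$ be orthonormal eigenbases of $V_0$ and $V|_{\mathscr M^\perp}$, and write $V_0f_0=\mu f_0$. Let $(R_\ell)_{\ell\ge1}$ enumerate the operators
$$
|f_0\rangle\langle f_m|\otimes1,\qquad \big(f_0\otimes|0\rangle\big)\langle g_m| .
$$
Then $\sum_\ell R_\ell^\dagger R_\ell=1$. Define
$$
\mathbb H=\frac{i\kappa}2(K-K^*)-\omega(K+K^*),\qquad \mathbb L_\ell=\sqrt\zeta\,R_\ell V^{\theta/2}\quad(\ell\ge1).
$$
The engineered jump rate is $\zeta V^\theta$, so the control has the stated order. We obtain
$$
G=-(\kappa/2+i\omega)(V-1)-\tfrac\zeta2V^\theta-\kappa K^* . \tag{17}
$$
On every $\mathscr H_k$, this is a perturbation of $-(\kappa/2+i\omega)N$ with relative bound zero. It therefore generates a strongly continuous semigroup on each of these spaces, and (1) holds.

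*Step 2: the Lyapunov inequalities.* For integers $k\ge1$,
$$
\mathcal L(V^k)=\kappa\big(a^\dagger V^ka-\tfrac12NV^k-\tfrac12V^kN\big)-\tfrac\kappa2[K-K^*,V^k]+\zeta\big(\mu^kV^\theta-V^{k+\theta}\big).
$$
The difference $V^k-(N+1)^k$ has order $k-1+\theta_0$. Thus the first two terms have order $k+\theta_0<k+\theta$. As forms on $\mathscr H_\infty$,
$$
\mathcal L(V^k)\le C_k-\tfrac\zeta2V^{k+\theta}. \tag{18}
$$
Since $P^\perp aP=0$, $P^\perp K^*=0$ and $P^\perp R_\ell=0$, we also have
$$
\mathcal L(P^\perp)=-\kappa P^\perp a^\dagger PaP^\perp-\zeta V^\theta P^\perp\le-\zeta P^\perp . \tag{19}
$$

We integrate these inequalities by the truncation method behind [20]. Let $\rho$ be a finite mixture of Schwartz vectors. The no-jump semigroup preserves every $\mathscr H_k$, and each jump costs a fixed power of $N$. Hence $N^k\rho_t^{(m)}N^k$ is trace class and continuously differentiable in $t$, for all $k,m$. Put $\rho_t^{\le m}=\sum_{j\le m}\rho_t^{(j)}$. For $X$ of finite order, (2) gives
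$$
\frac d{dt}\operatorname{tr}(X\rho_t^{\le m})=\operatorname{tr}\big(\mathcal L(X)\rho_t^{\le m}\big)-\sum_\ell\operatorname{tr}\big(\mathbb L_\ell^\dagger X\mathbb L_\ell\,\rho_t^{(m)}\big). \tag{20}
$$
By (18) and Jensen's inequality, $y=\operatorname{tr}(V^k\rho_t^{\le m})$ satisfies
$$
\dot y\le C_k-\tfrac\zeta2\,y^{1+\theta/k}.
$$
So $y(t)\le y(0)+C_kt$ for all $t$. Moreover, $y(t)\le C_k'$ for $t\ge1$, independently of $m$ and $\rho$.

Taking $X=1$ in (20) gives
$$
1-\operatorname{tr}\rho_t^{\le m}\le C\int_0^t\operatorname{tr}(V\rho_s^{(m)})\,ds .
$$
The right side is summable in $m$, by the bound on $y$ with $k=1$. It therefore tends to zero, and $\mathcal S_t$ preserves the trace. Taking $X=P^\perp$ gives
$$
\operatorname{tr}(P^\perp\rho_t)\le e^{-\zeta t}. \tag{21}
$$
By density and lower semicontinuity, trace preservation, (21), and the moment bounds for $t\ge1$ extend to all density operators.

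*Step 3: the dynamics on $\mathscr M$.* Since $K^*P=0$, the operator (17) acts on $\mathscr M$ as a function of $V_0\otimes1$. Every coupling operator also acts there on the factor $\mathscr K$ alone. Expansion (2) proves part 1.

On $\mathscr K$, the engineered jump map is $\varrho\mapsto\zeta\operatorname{tr}(V_0^\theta\varrho)|f_0\rangle\langle f_0|$. Split $V_0^\theta=(V_0^\theta-1)+1$. Let $\mathcal S_t'$ be the minimal semigroup obtained by using $V_0^\theta-1$ in place of $V_0^\theta$. It is completely positive and does not increase the trace. Grouping (2) according to the last constant-rate reset gives
$$
\mathcal S_t^0(\varrho)=e^{-\zeta t}\mathcal S_t'(\varrho)+\operatorname{tr}(\varrho)\int_0^t\zeta e^{-\zeta s}\mathcal S_s'\big(|f_0\rangle\langle f_0|\big)\,ds .
$$
Let $\tau$ be the integral over $[0,\infty)$. It is the limit of every trajectory of $\mathcal S^0_t$, so it is an invariant density operator. For positive $\varrho$ on $\mathscr M$ with trace at most one,
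$$
\|\mathcal S_t(\varrho)-\tau\otimes\operatorname{tr}_{\mathscr K}\varrho\|_1\le2e^{-\zeta t}. \tag{22}
$$

*Step 4: global convergence.* By (21) and the Cauchy–Schwarz inequality, $\|\rho_s-P\rho_sP\|_1\le2e^{-\zeta s/2}$. Together with (22), this gives
$$
\|\rho_t-\tau\otimes\operatorname{tr}_{\mathscr K}(P\rho_sP)\|_1\le2e^{-\zeta s/2}+2e^{-\zeta(t-s)},\qquad t\ge s .
$$
Hence $\rho_t$ is Cauchy, and its limit lies within $2e^{-\zeta s/2}$ of $\tau\otimes\operatorname{tr}_{\mathscr K}(P\rho_sP)$ for every $s$. The limit thus has the form $\tau\otimes\sigma$, which identifies $\mathscr C_*$.

Choosing $s=2t/3$ gives $\|\rho_t-\rho_\infty\|_1\le6e^{-\zeta t/3}$. The map $\rho\mapsto\rho_t-\rho_\infty$ is linear and vanishes on $\mathscr C_*$. Applying the bound to the positive and negative parts of $\rho-\rho_*$, and taking the infimum over $\rho_*\in\mathscr C_*$, proves (16).

*Step 5: the moments.* Invariant states have all moments finite by Step 2. Thus $\tau=\sum_jp_j|\varphi_j\rangle\langle\varphi_j|$ with $\varphi_j\in\mathscr K_\infty$, and
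$$
\operatorname{tr}\big(a^{\dagger m}a^n\,\tau\otimes\sigma\big)=\sum_jp_j\langle A^m\varphi_j,A^n\varphi_j\rangle .
$$
This does not depend on $\sigma$, and it defines $\bar X$. Let $X$ have order $k\ge1$. Split it with the spectral projection of $N$ on $[0,M]$, where $M\ge1$. The moment bounds give
$$
|\operatorname{tr}(X\rho_t)-\bar X|\le CM^k\|\rho_t-\rho_\infty\|_1+CM^{-k},\qquad t\ge1 .
$$
Taking $M^k=e^{\zeta t/6}$ completes the proof. ∎

**Remark 2.** In a stationary state, the mean rates of photon loss and of recovery are both finite, so no limit of infinitely fast correction is involved. Part 3 also sharpens the distinction drawn in [1] between moment stability and stability of states. Here every polynomial observable forgets the initial condition exponentially fast, while the density operator retains a $d$-level system.

To prove that the exponent is sharp, we first need the following fact.

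**Lemma 4.** Consider a lossy oscillator with control of strength $1/2$. Let $\mathscr M$ be a nonzero closed subspace satisfying (3), with projection $P$. Then $a(\mathscr M\cap\mathscr H_{1/2})\subseteq\mathscr M$ and $P\mathscr H_{1/2}\subseteq\mathscr H_{1/2}$. Moreover, $[a^\dagger,P]=P^\perp a^\dagger P$ extends to a bounded operator.

*Proof.* Put $\kappa'=\kappa/2+i\omega$. For $u\in\mathscr M\cap\mathscr D(N)$ we have $Gu\in\mathscr M$, so
$$
\|P^\perp Nu\|=\|P^\perp Bu\|/|\kappa'|\le C|u|_{1/2}. \tag{23}
$$
Let $N_{\mathscr M}=PN$ on this domain. Then $-\kappa'N_{\mathscr M}=G|_{\mathscr M}-PB$, and $PB$ has relative bound zero. Thus $\lambda+\kappa'N_{\mathscr M}$ is onto for large $\lambda$. Being symmetric and nonnegative, $N_{\mathscr M}$ is therefore self-adjoint.

Let $A$ now denote the closed restriction of $a$ to $\mathscr M\cap\mathscr H_{1/2}$. The self-adjoint operator $A^*A$ extends $N_{\mathscr M}$, so they are equal. Hence $\mathscr D(N_{\mathscr M})$ is a core for $A$, and $A$ maps into $\mathscr M$ by (3). From here on, adjoints of $A$ are taken in $\mathscr M$. By the min–max principle, $N_{\mathscr M}$ has discrete spectrum $\mu_0\le\mu_1\le\cdots$ with $\mu_j\ge j$. In particular, $A$ has closed range.

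We claim that $\ker A^*$ is finite-dimensional. We may assume that $\dim\mathscr M=\infty$. Let $u_j$ be orthonormal eigenvectors of $N_{\mathscr M}$. The vectors $u_j'=au_j/\sqrt{\mu_j}$, $j\ge1$, are orthonormal. By $a^{\dagger2}a^2=N^2-N$ and (23),
$$
\|Au_j'\|^2=\mu_j-1+\|P^\perp Nu_j\|^2/\mu_j\le\mu_j+C_1 .
$$
Let $x_0,\dots,x_p$ be orthonormal in $\ker A^*$, and put $F_m=\min(N_{\mathscr M},\mu_m)$. Apply Ky Fan's minimum principle for $F_m$ to the orthonormal family $u_1',\dots,u_m',x_0,\dots,x_p$. It gives
$$
\sum_{j=0}^m\mu_j+p\mu_m\le\sum_{j=1}^m(\mu_j+C_1)+\sum_{j=0}^p\langle x_j,F_mx_j\rangle .
$$
We have $\mu_m\ge m$, and $F_m/\mu_m\to0$ strongly. Therefore $p\le C_1$, which proves the claim.

Since the range of $A$ is closed,
$$
\mathscr D(A^*)=\ker A^*\oplus A\mathscr D(N_{\mathscr M}).
$$
The second summand lies in $\mathscr D(A)$, and $\mathscr D(A)\subseteq\mathscr D(A^*)$. Thus the projection onto $\ker A^*$ maps $\mathscr D(A)$ into itself. The image is dense in the finite-dimensional space $\ker A^*$, so it is the whole of it. Hence $\mathscr D(A^*)=\mathscr D(A)$.

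The operator $P^\perp a^\dagger$ is bounded on $\ker A^*$. For $v=Au$ with $u\in\mathscr D(N_{\mathscr M})$ and $u\perp\ker A$, (23) gives $\|P^\perp a^\dagger v\|\le C|u|_{1/2}\le C\|v\|$. So $P^\perp a^\dagger$ is bounded on $\mathscr D(A)$.

Finally, let $u\in\mathscr H_{1/2}$. For $v\in\mathscr D(A)$ we have $\langle Av,Pu\rangle=\langle v,a^\dagger u\rangle$. Therefore $Pu\in\mathscr D(A^*)=\mathscr D(A)$ and $Pa^\dagger Pu=Pa^\dagger u$. This is the stated commutator identity. ∎

**Theorem 2.** A lossy oscillator with control of strength $1/2$ has at most one invariant density operator. Consequently, for any $\kappa>0$, $\omega\in\mathbb R$ and $\theta\in[0,1)$, a control of strength $\theta$ with more than one invariant density operator exists if and only if $\theta>1/2$.

*Proof.* Suppose that two invariant density operators have orthogonal supports $\mathscr M,\mathscr M'$, with projections $P,P'$. Let $U_z=\exp(za^\dagger-\bar za)$ and $P_z=U_zPU_z^*$. We show that $P'P_z$ is real analytic in $z$ and vanishes to infinite order at $z=0$.

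Let $Z=P^\perp a^\dagger P$, which is bounded by Lemma 4. As forms on $\mathscr H_{1/2}$,
$$
\partial_zP_z=U_zZU_z^*,\qquad\partial_{\bar z}P_z=U_zZ^*U_z^* .
$$
Hence $P_z$ is Lipschitz in norm and strongly continuously differentiable. Also $(\partial_{\bar z}P_z)P_z=0$.

For small $z$ we have $\|P_z-P\|<1$. The operator
$$
S(z)=P_z\,(PP_z|_{\mathscr M})^{-1}:\mathscr M\to\mathscr H
$$
then has the same range as $P_z$, and satisfies $PS=1$ and $P_zS=S$. Differentiating these identities gives $P\partial_{\bar z}S=0$ and $P_z\partial_{\bar z}S=\partial_{\bar z}S$. Thus $\partial_{\bar z}S=(P_z-P)\partial_{\bar z}S$, which forces $\partial_{\bar z}S=0$.

So $S$ is holomorphic, and $P_z=S(S^*S)^{-1}S^*$ is real analytic in norm near zero. It is real analytic everywhere, because $P_{z+z'}=U_{z'}P_zU_{z'}^*$.

Put $F(z)=P'P_z$, so that $F(0)=0$. Suppose that $F$ is not identically zero, and let $F_k$ be its first nonzero homogeneous Taylor term. The identity $F=P'FP_z$ gives $F_k=P'F_kP$. Furthermore, $\|P'U_zP\|=\|F(z)\|=O(|z|^k)$.

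Take $u\in\mathscr M\cap\mathscr H_{1/2}$ and $v\in\mathscr M'\cap\mathscr H_{1/2}$. By Lemma 4, $au\in\mathscr M$ and $av\in\mathscr M'$. Therefore, as $t\downarrow0$,
$$
\frac d{dt}\langle v,U_{tz}u\rangle=z\langle av,U_{tz}u\rangle-\bar z\langle v,U_{tz}(a+tz)u\rangle=O(t^k),
$$
and so $\langle v,U_{tz}u\rangle=O(t^{k+1})$. On the other hand,
$$
\langle v,U_{tz}u\rangle=\langle v,F(tz)U_{tz}u\rangle=t^k\langle v,F_k(z)u\rangle+o(t^k).
$$
Such vectors are dense in $\mathscr M$ and $\mathscr M'$, so $F_k=0$. This is a contradiction, and hence $F\equiv0$.

It follows that $\mathscr M'\perp U_z\mathscr M$ for every $z$, which is impossible because the Weyl operators act irreducibly. This proves the first statement. The second follows from it and Theorem 1. ∎

A thermal bath adds a coupling operator proportional to $a^\dagger$. The next result is a version of Spohn's criterion [21] for this unbounded pair of couplings. It requires no growth condition on the control and no moment condition on the state.

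**Theorem 3.** Suppose that the coupling operators of an open quantum system on $\mathscr H$ include nonzero multiples of $a$ and $a^\dagger$, and that $\mathscr D(G)$ is a dense subspace of $\mathscr H_{1/2}$. Then there is at most one invariant density operator, and it is faithful if it exists.

*Proof.* Let $T=(1-G)^{-1}$. By (1),
$$
c|Tf|_{1/2}^2\le\operatorname{Re}\langle Tf,f\rangle . \tag{24}
$$
Hence $T$ extends to a bounded map $\mathscr H_{-1/2}\to\mathscr H_{1/2}$ that still satisfies (24). This extension is injective. Indeed, if $Tf=0$, then (24) applied to $g+\lambda f$ for all $\lambda\in\mathbb C$ gives $\langle Tg,f\rangle=0$ for all $g$. The density of $\mathscr D(G)$ then gives $f=0$.

Let $\mathscr M$ be the support of an invariant density operator, with projection $P$. Let $X$ be the position or the momentum operator. By (3), $X$ maps $T\mathscr M=\mathscr M\cap\mathscr D(G)$ into $\mathscr M$. The space $T\mathscr M$ is dense in $\mathscr M$, and $X:\mathscr H\to\mathscr H_{-1/2}$ is bounded. So for $u\in\mathscr H_{1/2}$, the vector
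$$
f=XPu-PXu
$$
belongs to the closure of $\mathscr M$ in $\mathscr H_{-1/2}$. Thus $Tf$ belongs to the closure of $T\mathscr M$ in $\mathscr H_{1/2}$.

For $v\in T\mathscr M$, we have $\langle v,f\rangle=\langle Xv,u\rangle-\langle v,Xu\rangle=0$. Consequently $\langle Tf,f\rangle=0$. By (24) and injectivity, $f=0$.

Thus $P$ commutes with position and momentum on a core for each, and hence with their unitary groups. Irreducibility gives $P=1$. Every invariant density operator is therefore faithful, so no two have orthogonal supports. ∎

### A. Examples

We apply the uniqueness results to variants of the two systems considered in [1].

**Example 1.** The linear oscillator of [1, Example 1] can be written with $\mathbb L_0=\sqrt\kappa\,a$, a detuning, and a Hamiltonian linear in $a,a^\dagger$. Add any bounded Hamiltonian, such as a Josephson term $E_J\cos(\varphi(a+a^\dagger))$, and any engineered couplings with bounded total rate. Bounded perturbations of this kind preserve the trace, and the resulting control has strength $1/2$. By Theorem 2, there is at most one invariant density operator, however large the coefficients are.

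**Example 2.** The system of [1, Example 2] has coupling $a^2-\alpha_0^2$, with $\alpha_0\in\mathbb C$, and a qubit of invariant states. Add the couplings $\sqrt{\kappa(1+\bar n)}\,a$ and $\sqrt{\kappa\bar n}\,a^\dagger$, where $\bar n>0$. Then $G$ equals $-N^2/2$ plus an operator of order $1$, so $\mathscr D(G)=\mathscr D(N^2)$. The leading term of $\mathcal L((N+1)^2)$ is $-4N^3$, and the total jump rate is at most $C(N+1)^2$. The argument following (20) therefore proves trace preservation. By Theorem 3, at most one invariant density operator remains.

## V. CONCLUSION

We have shown that photon loss at zero temperature does not prevent a single oscillator from storing quantum information exactly, for all time and at finite energy. The invariant set can be a full $d$-level state space and be globally exponentially stable, while no moment distinguishes its elements.

The required control strength has a sharp exponent. Every power of the photon number above $1/2$ suffices, whereas at $1/2$ there cannot be two invariant states. Under a mild domain condition, any positive temperature also excludes this.

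The construction is an existence result. It uses countably many reset channels and exact knowledge of the loss rate. We have not determined whether polynomial controls can achieve exact storage at zero temperature, or whether additional lossy modes lower the threshold.
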